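# A SHORT PROOF OF THE MEAN SQUARE CONVERGENCE CRITERION FOR LMS AND NLMS WITH INDEPENDENT INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the eigenvalue criterion for mean square convergence of the LMS and NLMS algorithms, which is the main theorem of Hsia's 1983 analysis. The model is noise-free, with independent, identically distributed input vectors, and with finite fourth moments in the case of LMS. We present: (i) a proof of the correct criterion by two substitutions in one identity, (ii) a proof that the criterion as printed in 1983 is sufficient, with an example showing that it is not necessary, and (iii) approximation-free derivations of the gain ranges and optimum one-step gains when the input elements are also independent, identically distributed and of zero mean.

## INTRODUCTION

The first question about the least mean square (LMS) algorithm [2] and its normalized version (NLMS) [3] is which gains make them converge. For independent inputs, Theorem 1 of Hsia [1] answers it for both algorithms through the eigenvalues of an $N^2\times N^2$ matrix, where $N$ is the number of weights. Its proof is only sketched.

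That theorem needs a correction. Equation (11) of [1] replaces a sum $AP+PA$ by $2AP$, although the two matrices need not commute. As a result, the "only if" half of the printed theorem is false for both algorithms, as we show by example. The corrected matrix is the one used in later work, such as [4]. We prove the corrected theorem in the full generality of [1], together with the "if" half of the printed one.

The difficulty lies in necessity. The error covariance obeys a linear recursion, but covariances are symmetric and span only $N(N+1)/2$ of the $N^2$ dimensions. An unstable eigenvalue in the remaining dimensions has to be excluded.

Several ways of doing this are known. Costa and Fragoso [5] use complex states and split a matrix into positive semidefinite parts. Lototsky [6] bounds the cross-covariance of two solutions driven by the same noise. Zhou [7] and Protasov [8] identify the limiting growth rate of averaged matrix products with a spectral radius, and Ogura and Martin [9] extend this to compactly supported distributions and relate it to stability. These works also cover nonsymmetric update matrices. For symmetric updates drawn from a finite set, Mulayoff and Michaeli [10] separate symmetric from skew-symmetric eigenmatrices and prove that a dominant eigenmatrix is positive semidefinite.

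Our objective is to do without these steps. We follow the transition matrix instead of the covariance, so the recursion can be started at any matrix, including a dominant eigenmatrix. This proves necessity. Starting it at the identity proves sufficiency, because the update matrices are symmetric. The proof needs no cone, complexification, splitting of eigenmatrices or limit formula for a spectral radius, and the borderline case needs no separate treatment.

The corrected criterion is not new, and neither are the ingredients. The product identity goes back to Bellman [11], and testing a positive map at the identity is a standard device [12]. The lower bound is closest in spirit to [6]–[9]. Our contribution is the reduction of the whole proof to the two estimates (9) and (10).

## THE TWO ALGORITHMS

Let $x_0,x_1,\dots$ be independent copies of a random vector $x\in\mathbb R^N$, and let $y_k=x_k^Tw^*$. With gains $\mu,\alpha>0$, the algorithms are

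$$\text{LMS: } w_{k+1}=w_k+\mu x_k(y_k-x_k^Tw_k),\qquad \text{NLMS: } w_{k+1}=w_k+\frac{\alpha x_k}{\|x_k\|^2}(y_k-x_k^Tw_k).\tag{1}$$

NLMS makes no update when $x_k=0$. For LMS we assume $E\|x\|^4<\infty$, which is needed for the matrix in [1] to exist. The assumption $E[x]=0$ of [1] is not needed for Theorem 1.

Put $F_k=\mu x_kx_k^T$ for LMS and $F_k=\alpha x_kx_k^T/\|x_k\|^2$ for NLMS, and let $G_k=I-F_k$. We write $F$ and $G$ for generic copies, and $A=E[F]$. The error $\varepsilon_k=w_k-w^*$ satisfies

$$\varepsilon_k=\Phi_k\varepsilon_0,\qquad \Phi_k=G_{k-1}\cdots G_0,\qquad \Phi_0=I.\tag{2}$$

For real $N\times N$ matrices we use the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and its norm, which satisfies $\|XY\|\le\|X\|\,\|Y\|$. Define

$$m_k=E\|\Phi_k\|^2.\tag{3}$$

This is finite by independence and the moment assumption.

The algorithm *converges in mean square* if $E\|\varepsilon_k\|^2\to0$ for every initial vector $w_0$. This is equivalent to $m_k\to0$. Indeed, $E\|\varepsilon_k\|^2\le m_k\|\varepsilon_0\|^2$, while $m_k$ is the sum of $E\|\varepsilon_k\|^2$ over the $N$ coordinate vectors $\varepsilon_0$.

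Finally, define a linear map on all real $N\times N$ matrices by

$$T(X)=E[GXG].\tag{4}$$

When the entries of $X$ are listed row by row, $T$ is the symmetric $N^2\times N^2$ matrix

$$T=E[G\otimes G]=I_{N^2}-A\otimes I-I\otimes A+E[F\otimes F].\tag{5}$$

Let $\rho$ be the largest magnitude of its eigenvalues.

## THE CONVERGENCE CRITERION

**Theorem 1**

If the input vectors are independent and identically distributed, with $E\|x\|^4<\infty$ in the case of LMS, then for either algorithm

$$\rho^k\le m_k\le N\rho^k\qquad(k\ge1).\tag{6}$$

Hence the algorithm converges in mean square if and only if all eigenvalues of (5) are less than 1 in magnitude.

*Proof:* We have

$$\Phi_{k+1}X\Phi_{k+1}^T=G_k(\Phi_kX\Phi_k^T)G_k,\tag{7}$$

and $G_k$ is independent of $\Phi_k$. By induction, every matrix $X$ satisfies

$$T^k(X)=E[\Phi_kX\Phi_k^T].\tag{8}$$

Take for $X$ an eigenmatrix of $T$ with norm 1 and eigenvalue $\pm\rho$. Then

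$$\rho^k=\big\|E[\Phi_kX\Phi_k^T]\big\|\le E\|\Phi_k\|^2=m_k.\tag{9}$$

Take $X=I$. Since $T$ is symmetric,

$$m_k=\langle I,T^k(I)\rangle\le\rho^k\|I\|^2=N\rho^k.\tag{10}$$

Thus $m_k\to0$ if and only if $\rho<1$. ∎

This completes the proof of the main theorem. The remaining sections relate it to the statements printed in [1].

## RELATION TO THE PRINTED CRITERION

In our notation, the matrices (14) and (15) of [1] are both

$$H=I_{N^2}-2\,I\otimes A+E[F\otimes F],\qquad\text{that is,}\qquad H(X)=X-2XA+E[FXF].\tag{11}$$

The printed criterion requires all eigenvalues of the symmetric matrix $H$ to be less than 1 in magnitude.

**Corollary**

Under the assumptions of Theorem 1,

$$\rho=\max\{\langle S,H(S)\rangle:\ S=S^T,\ \|S\|=1\}.\tag{12}$$

Consequently, for both algorithms:

(i) The printed criterion is sufficient for mean square convergence.

(ii) It is also necessary when $A$ is a multiple of the identity.

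*Proof:* We have $H(X)-T(X)=AX-XA$, and $\langle S,AS-SA\rangle=0$ for symmetric $S$. The symmetric matrices form an invariant subspace of $T$. The maximum in (12) is therefore the largest eigenvalue $\lambda$ of $T$ on this subspace, and $\lambda\le\rho$.

The subspace contains $I$, and $t\mapsto t^k$ is increasing for odd $k$. Expanding $I$ in orthonormal symmetric eigenmatrices and using (9) gives

$$\rho^k\le m_k=\langle I,T^k(I)\rangle\le N\lambda^k\qquad(k\text{ odd}).$$

Taking $k$th roots and letting $k\to\infty$ yields $\rho\le\lambda$, which proves (12).

By (12), $\rho$ is at most the largest eigenvalue of $H$, which gives (i). Under the hypothesis of (ii), $H=T$. ∎

*Example (the printed criterion is not necessary):* Let $N=2$. Let $x$ equal $(\pm1,0)^T$ with probability $3/8$ each and $(0,\pm1)^T$ with probability $1/8$ each, so that $E[x]=0$. Take $\mu=\alpha=3/2$. The two algorithms then coincide, and each step multiplies one coordinate of the error by $-1/2$. Hence

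$$m_k=(7/16)^k+(13/16)^k\to0.$$

Here $A=\operatorname{diag}(9/8,\,3/8)$. Let $X$ have a 1 in position $(2,1)$ and zeros elsewhere. Then $FXF=0$ and $XA=\tfrac98X$, so $H(X)=-\tfrac54X$. Both algorithms converge, although $H$ has an eigenvalue of magnitude $5/4$.

*Remark:* Let $R=E[xx^T]$. By (12), LMS converges in mean square if and only if

$$\mu\,E[(x^TSx)^2]<2\operatorname{tr}(SRS)\quad\text{for all symmetric }S\ne0.\tag{13}$$

This is the gain bound of Défossez and Bach [13]. Its sharpness for finite data sets was proved in [10].

## EXPLICIT GAIN RANGES

Theorems 2 and 3 of [1] treat inputs with independent elements, using an approximation for NLMS. No approximation is needed for the gain ranges, since the independence of $G_k$ and $\varepsilon_k$ gives

$$E\|\varepsilon_{k+1}\|^2=E\big[\varepsilon_k^T\,E[G^2]\,\varepsilon_k\big].\tag{14}$$

The LMS calculation below is that of [1]. The NLMS contraction is the one familiar from the randomized Kaczmarz method [14].

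**Theorem 2**

Suppose in addition that the elements $x(i)$ are independent and identically distributed, with mean zero and variance $0<\sigma^2<\infty$. For LMS, let $\gamma=E[x(i)^4]/\sigma^4$. Then

(i) LMS converges in mean square if and only if $0<\mu<2/\big((N+\gamma-1)\sigma^2\big)$.

(ii) NLMS converges in mean square if and only if $0<\alpha<2$.

*Proof:* For $i\ne j$, each term of $x(i)x(j)\|x\|^2$ contains $x(i)$ or $x(j)$ to the first power, and so has mean zero. Hence $E[\|x\|^2xx^T]=(N+\gamma-1)\sigma^4I$. For LMS it follows that

$$E[G^2]=g(\mu)I,\qquad g(\mu)=1-2\mu\sigma^2+\mu^2(N+\gamma-1)\sigma^4\ge0.\tag{15}$$

By (14), convergence is equivalent to $g(\mu)<1$, which is (i).

For NLMS,

$$E[G^2]=I-\alpha(2-\alpha)U,\qquad U=E\big[xx^T/\|x\|^2\big],\tag{16}$$

where the ratio is read as zero at $x=0$. The matrix $U$ is positive definite, because $v^TUv=0$ forces $v^Tx=0$ almost surely, whereas $E[(v^Tx)^2]=\sigma^2\|v\|^2$.

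If $0<\alpha<2$, all eigenvalues of (16) lie in $[0,1)$, and (14) gives geometric decay. If $\alpha\ge2$, they are all at least 1, and the mean square error never decreases. ∎

## OPTIMUM GAINS

For a given error $\varepsilon\neq0$, call $E\|G\varepsilon\|^2/\|\varepsilon\|^2$ the *one-step ratio*.

**Theorem 3**

Under the assumptions of Theorem 2, the following hold for every $\varepsilon\ne0$.

(i) The LMS ratio is smallest at $\mu^*=1/\big((N+\gamma-1)\sigma^2\big)$, where it equals $1-1/(N+\gamma-1)$.

(ii) The NLMS ratio is smallest at $\alpha^*=1$, where it is no larger than the LMS ratio for any gain. This smallest value equals $1-1/N$ if the elements are symmetrically distributed and $x\neq0$ almost surely.

*Proof:* Minimizing (15) gives (i), and (16) gives $\alpha^*=1$. With $\alpha=1$, the new NLMS error is the shortest vector in the set $\{\varepsilon+tx:t\in\mathbb R\}$. This set contains the new LMS error for every $\mu$, which proves the comparison.

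Under the last hypothesis, invariance under sign changes makes $U$ diagonal, invariance under permutations makes its diagonal entries equal, and $\operatorname{tr}U=1$. Thus $U=I/N$. ∎

*Remark:* The value $1-1/N$ is stated in [1] without symmetry, and is then only an approximation. Let $N=2$, and let each element equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then $U$ has diagonal entries $1/2$ and off-diagonal entries $1/10$. For $\varepsilon=(1,-1)^T$ and $\alpha=1$, the ratio is $3/5$ rather than $1/2$.

## CONCLUSION

For independent, identically distributed inputs, with finite fourth moments in the case of LMS, the convergence criterion for both algorithms follows from evaluating (8) at a dominant eigenmatrix and at the identity. The same two estimates determine $m_k$ within a factor $N$ at every step. They also show that the matrix printed in [1] gives a sufficient condition, and that its quadratic form on symmetric matrices gives an exact one.

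## REFERENCES

[1] T. C. Hsia, "Convergence analysis of LMS and NLMS adaptive algorithms," Proc. IEEE ICASSP, pp. 667-670, 1983.

[2] B. Widrow, J. M. McCool, M. G. Larimore, and C. R. Johnson, Jr., "Stationary and nonstationary learning characteristics of the LMS adaptive filter," Proc. IEEE, Vol. 64, pp. 1151-1162, 1976.

[3] J. Nagumo and A. Noda, "A learning method for system identification," IEEE Trans. Automat. Contr., Vol. AC-12, pp. 282-287, 1967.

[4] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of data-normalized adaptive filters," IEEE Trans. Signal Processing, Vol. 51, pp. 639-652, 2003.

[5] O. L. V. Costa and M. D. Fragoso, "Stability results for discrete-time linear systems with Markovian jumping parameters," J. Math. Anal. Appl., Vol. 179, pp. 154-178, 1993.

[6] S. V. Lototsky, "Simple spectral bounds for sums of certain Kronecker products," Linear Algebra Appl., Vol. 469, pp. 114-129, 2015.

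[7] D.-X. Zhou, "The p-norm joint spectral radius for even integers," Methods Appl. Anal., Vol. 5, pp. 39-54, 1998.

[8] V. Yu. Protasov, "The generalized joint spectral radius. A geometric approach," Izvestiya: Mathematics, Vol. 61, pp. 995-1030, 1997.

[9] M. Ogura and C. Martin, "Generalized joint spectral radius and stability of switching systems," Linear Algebra Appl., Vol. 439, pp. 2222-2239, 2013.

[10] R. Mulayoff and T. Michaeli, "Exact mean square linear stability analysis for SGD," Proc. COLT, 2024, arXiv:2306.07850.

[11] R. Bellman, "Limit theorems for non-commutative operations. I," Duke Math. J., Vol. 21, pp. 491-500, 1954.

[12] R. Bhatia, Positive Definite Matrices, Chapter 2, Princeton University Press, 2007.

[13] A. Défossez and F. Bach, "Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions," arXiv:1412.0156, 2014.

[14] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," J. Fourier Anal. Appl., Vol. 15, pp. 262-278, 2009.
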